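\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Oh}{\mathcal{O}}

\title{Reweighted Successive Nonnegative Projection: \\ Optimal Noise Tolerance and Optimal Error \\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The successive nonnegative projection algorithm (SNPA) of Gillis recovers the factor $W$ of a near-separable matrix when the noise level $\epsilon$ is $\Oh(\beta/\kappa_\beta^3)$. The parameter $\beta$ can vanish even if each column of $W$ is at a large distance $\alpha$ from the convex hull of the other columns and the origin. In this paper, we give a randomized, reweighted variant of SNPA that applies whenever $\alpha>0$. It tolerates noise of order $\alpha$ and has error $\Oh(\epsilon K/\alpha)$, where $K$ is the largest norm of a column of $W$. Both orders are optimal. For a matrix with $n$ columns and factorization rank $r$, the running time is nearly linear in the number of nonzero entries, plus $n$ times a polynomial in $r$ and logarithmic factors. This answers a question of Gillis. We also prove that the cubic noise bound is tight for SNPA itself, so that the algorithm has to be modified.
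\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a data matrix by a product $WH$ of two nonnegative factors. Arora et al.~\cite{AGKM} showed that it is tractable, also under noise, if the columns of $W$ occur among the data. In hyperspectral unmixing this is the pure-pixel assumption. The data points are then the pixels of an image, and one needs algorithms whose cost is about linear in their number. We show that such a cost is compatible with the best possible robustness.

\subsection{Near-Separable NMF}

We use the model of \cite{G14}, but allow an arbitrary norm $\|\cdot\|$ on $\mathbb{R}^m$. Let $\Delta=\{h\ge 0 : \sum_i h(i)\le 1\}$.

\begin{assumption}[Near-Separable Matrix]\label{ass}
$\tilde M=WH+N\in\mathbb{R}^{m\times n}$, where $n\ge2$, $W\in\mathbb{R}^{m\times r}$, $H=[I_r,H']$, and $H(:,j)\in\Delta$ and $\|N(:,j)\|\le\epsilon$ for all $j$.
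\end{assumption}

The position of the identity block is a notational convenience that the algorithms do not use. An index set $\{k_1,\dots,k_r\}$ \emph{identifies $W$ up to error $\delta$} if, after renumbering, $\|\tilde M(:,k_i)-w_i\|\le\delta$ for all $i$, where $w_i=W(:,i)$. For a finite set $A$, let $\C(A)=\conv(A\cup\{0\})$, and define
\[
\alpha=\min_i \dist\big(w_i,\C(\{w_j:j\ne i\})\big),\qquad K=\max_i\|w_i\|,\qquad \kappa_\alpha=\frac K\alpha .
\]
The condition $\alpha>0$ is necessary for $W$ to be identifiable. Apart from SNPA, the published guarantees closest to ours are the following.
\begin{itemize}
\item The successive projection algorithm (SPA) is fast, but needs $\sigma=\sigma_r(W)>0$. In the $\ell_2$ norm and with $\kappa=K/\sigma$, it tolerates noise of order $\sigma/(\sqrt r\kappa^2)$ with error $\Oh(\epsilon\kappa^2)$ \cite{GV14}. Preconditioning by a semidefinite program gives $\sigma/r^{3/2}$ and $\Oh(\epsilon\kappa)$ \cite{GV15}. These error bounds are tight \cite{BG25}. Note that $\sigma\le\alpha$.
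\item The algorithm of \cite{AGKM} needs only $\alpha>0$. In the $\ell_1$ norm, it tolerates noise of order $\alpha/\kappa_\alpha$ with error $\Oh(\epsilon\kappa_\alpha)$. It solves $n$ linear programs in $\Oh(n)$ variables, and takes $\epsilon$ and $\alpha$ as input.
\item Hottopixx and its refinements \cite{G13,GL14,M22} solve a linear program in at least $n^2$ variables. When near duplicates of the $w_i$ are allowed, their noise and error bounds both lose a factor $r$.
\item The analysis of the all vertex triangle algorithm \cite{AKZ} requires the noise to be small compared with the distance from each vertex to the convex hull of \emph{all other data points}. This excludes near duplicates.
\end{itemize}

\subsection{Successive Nonnegative Projection Algorithm}

We describe SNPA \cite{G14} for the $\ell_2$ norm. It starts from $A=\emptyset$ and, $r$ times, adds to $A$ a column of $\tilde M$ farthest from $\C(A)$. Let $\mathcal{R}_{\mathcal J}(x)$ be $x$ minus its projection onto $\C(\{w_k:k\in\mathcal J\})$, and let
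\[
\beta=\min\Big(\alpha,\ \frac1{\sqrt2}\min_{i\ne j}\ \min_{\mathcal J\subseteq\{1,\dots,r\}\setminus\{i,j\}}\|\mathcal R_{\mathcal J}(w_i)-\mathcal R_{\mathcal J}(w_j)\|_2\Big),\qquad \kappa_\beta=\frac K\beta .
\]
The main theorem of \cite{G14} states that SNPA has error $\Oh(\epsilon\kappa_\beta^3)$ if $\epsilon\le\Oh(\beta/\kappa_\beta^3)$. It is deduced from the following more precise statement.

\begin{theorem}[\cite{G14}, Th.~6 of the arXiv version]\label{th:snpa}
Let $\tilde M$ satisfy Assumption~\ref{ass} in the $\ell_2$ norm with $\beta>0$, and let $C=1+144\kappa_\beta^2$. If $\epsilon<\beta^2/(128KC)$, then SNPA identifies $W$ up to error $C\epsilon$.
\end{theorem}

Already for a triangle in the plane, one can have $\beta=0<\alpha$. Gillis \cite[Section~5]{G14} therefore asked for a fast algorithm that is provably robust whenever $\alpha>0$. Barbarino and Gillis \cite[Section~2.1]{BG25} left open whether the bounds for SNPA are tight.

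\subsection{Contribution and Outline of the Paper}

We make the following contributions.
\begin{itemize}
\item We introduce the reweighted SNPA, or RSNPA (Section~\ref{sec:alg}). Its input consists of $\tilde M$, $r$, and the accuracy $\eta>0$ to which its convex subproblems are solved. It is given neither $\epsilon$ nor $\alpha$, and $\eta$ enters the cost only through $\Lambda=\log(2+\tilde K/\eta)$, where $\tilde K=\max_j\|\tilde M(:,j)\|$.

\item We analyze its robustness and its cost (Section~\ref{sec:rob}).
\begin{quote}
\textbf{Theorems~\ref{th:main} and~\ref{th:fast}.} In any norm, if $\max(\epsilon,2\eta)\le\alpha/2000$, then RSNPA identifies $W$ up to error $(1+8\kappa_\alpha)\epsilon$ with probability at least $1-n^{-2}$. In the $\ell_2$ norm, the same guarantee with the constants $3000$ and $12$ is achieved in
\[
\Oh(\nnz(\tilde M)\log n)+n\cdot\poly(r,\log n,\Lambda)
\]
operations.
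\end{quote}
Since $\beta\le\alpha\le K$, both the noise bound and the error bound are better than those of Theorem~\ref{th:snpa} for every $W$, constants included. The noise bound also exceeds that of \cite{AGKM} by a factor of order $\kappa_\alpha$, and that of \cite{GV15} by a factor of order at least $r^{3/2}$.

\item We prove matching lower bounds (Section~\ref{sec:tight}). There are matrices with $\kappa_\alpha=\Oh(1)$ and arbitrarily small $\beta>0$ on which SNPA makes an error of order $K$ at a noise level of order $\beta/\kappa_\beta^3$. Hence the noise bound of Theorem~\ref{th:snpa} is tight. We also check that no algorithm can improve the orders achieved by RSNPA.
\end{itemize}

\subsection{Notations}

We write $\tilde m_j=\tilde M(:,j)$, $m_j=WH(:,j)$ and $\tilde M_{\mathcal I}=\{\tilde m_j:j\in\mathcal I\}$. We set $w_0=0$ and $P=\conv(w_0,\dots,w_r)$. The dual norm is $\|\cdot\|_*$, the $i$th unit vector is $e_i$, and $\nnz$ counts nonzero entries. Sums of sets are Minkowski sums. We write $X\subseteq_\rho Y$ if every point of $X$ is within distance $\rho$ of $Y$. If $Y$ is convex, this implies $\conv(X)\subseteq_\rho Y$. For weights $\mu_j$, we let $\mu(\mathcal T)=\sum_{j\in\mathcal T}\mu_j$.

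\section{Reweighted Successive Nonnegative Projection Algorithm}\label{sec:alg}

The algorithm uses two deterministic convex subroutines; see Appendix~\ref{app} for their cost.

\paragraph{Projection.} Given a point $x$ and a finite set $A$, it returns a \emph{direction} $u$ with $\|u\|_*\le1$ whose \emph{value}
\[
D(x,A)=\min_{y\in\C(A)}u^T(x-y)
\]
is nonnegative and at least $\dist(x,\C(A))-\eta$. Note that $D(x,A)\le\dist(x,\C(A))$. In the $\ell_2$ norm this is the projection step of SNPA, and $u$ is the normalized residual.

\paragraph{Fit.} Given a finite set $S$ with $Q=\C(S)$, a nonempty $G\subseteq S$ and $\lambda\in(0,1)$, it solves
\begin{equation}\label{fit}
\min_{b\in Q}\ \max_{s\in G}\ \dist\big(s,\ \lambda b+(1-\lambda)Q\big).
\end{equation}
It returns a \emph{center} $b\in Q$ and a number $g_\lambda(G)$. This number is at least the objective value at $b$, and at most the optimal value plus $\eta$.

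\medskip
RSNPA has three stages. The first finds a small set $S$ of columns with $\C(S)$ within $\Oh(\epsilon+\eta)$ of $P$. As in SNPA, it repeatedly looks for the column with the largest residual. However, it does not commit to that column. It samples from all columns that lie far in the direction of the residual, and doubles their weights (Algorithm~\ref{cover}).

The second stage reduces $S$ to $r$ points (Algorithm~\ref{extract}). Two points of $S$ that represent the same vertex may be at distance of order $\epsilon\kappa_\alpha$, while two vertices may be at distance $\alpha$. Grouping points by distance therefore breaks down when $\epsilon$ exceeds $\alpha/\kappa_\alpha$. We group two points instead if they fit in a common shrunken copy of $\C(S)$.

The third stage computes one direction per vertex, and picks the column that is extreme in this direction. The parameters are
\[
\ell=\lceil\log_2(2n)\rceil,\qquad T=r\ell+1,\qquad L=2(r+4)\ell,\qquad q=(TL+3)\ell .
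\]

\renewcommand{\thealgorithm}{COVER}
\begin{algorithm}[ht!]
\caption{Reweighted Projections\label{cover}}
\begin{algorithmic}[1]
\REQUIRE The matrix $\tilde M$ and a nonempty index set $\mathcal J$.
\ENSURE An index set $\mathcal I$ with $|\mathcal I|\le TL$.
\STATE Let $\mathcal I=\emptyset$ and $\mu_j=1/n$ for $1\le j\le n$.
\FOR{$T$ iterations}
\STATE Project $\tilde m_j$ onto $\C(\tilde M_{\mathcal I})$ for all $j\in\mathcal J$. Let $p\in\mathcal J$ have the largest value $D$, and let $u$ be its direction.
\STATE Let $\mathcal T=\{1\le j\le n: u^T\tilde m_j\ge u^T\tilde m_p-D/2\}$. If $\mu(\mathcal T)\ge2$, stop.
\STATE Add to $\mathcal I$ the results of $L$ independent draws from $\mathcal T$, with probabilities $\mu_j/\mu(\mathcal T)$.
\STATE Double $\mu_j$ for all $j\in\mathcal T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\renewcommand{\thealgorithm}{EXTRACT}
\begin{algorithm}[ht!]
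\caption{One Point per Vertex\label{extract}}
\begin{algorithmic}[1]
\REQUIRE A finite set $S\subset\mathbb{R}^m$ and a tolerance $\tau>0$.
\ENSURE A finite set $B\subseteq\C(S)$.
\STATE Let $B=\emptyset$.
\FOR{$s\in S$}
\STATE Let $G_s=\{s'\in S: g_{2/3}(\{s,s'\})\le2\tau+\eta\}$. (This set contains $s$.)
\STATE Compute $g_{1/2}(G_s)$ and the corresponding center $b_s$.
\STATE If $D(s,S\setminus G_s)\ge4\tau$ and $g_{1/2}(G_s)\le4\tau+2\eta$, add $b_s$ to $B$.
\ENDFOR
\STATE Visit each $b\in B$ once, and delete it from $B$ if $D(b,B\setminus\{b\})\le17\tau$.
\end{algorithmic}
\end{algorithm}

\renewcommand{\thealgorithm}{RSNPA}
\begin{algorithm}[ht!]
\caption{Reweighted Successive Nonnegative Projection Algorithm\label{rsnpa}}
\begin{algorithmic}[1]
\REQUIRE The matrix $\tilde M$, the number $r$, and the accuracy $\eta>0$.
\ENSURE An index set $\mathcal K$ that identifies $W$.
\STATE Let $S=\emptyset$ and $\mathcal U=\{1,\dots,n\}$.
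\WHILE{$\mathcal U\ne\emptyset$}
\STATE Let $\mathcal J$ consist of $q$ independent uniform draws from $\mathcal U$.
\STATE Let $\mathcal I=\mathrm{COVER}(\tilde M,\mathcal J)$ and $S=S\cup\tilde M_{\mathcal I}$.
\STATE Remove from $\mathcal U$ the $\lceil|\mathcal U|/2\rceil$ indices $j$ with the smallest values $D(\tilde m_j,\tilde M_{\mathcal I})$.
\ENDWHILE
\STATE For $\tau=12\eta,24\eta,48\eta,\dots$, let $B=\mathrm{EXTRACT}(S,\tau)$, until $|B|=r$ and $D(s,B)\le17\tau$ for all $s\in S$. Report failure if $\tau$ exceeds $\tilde K$.
\STATE For each $b\in B$, let $v$ be the direction of the projection of $b$ onto $\C(B\setminus\{b\})$, and put in $\mathcal K$ an index $1\le j\le n$ maximizing $v^T\tilde m_j$.
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work.
\begin{enumerate}
\item[(i)] Weight doubling for polytope approximation and geometric hitting sets is due to Clarkson \cite{C93} and Br\"onnimann and Goodrich \cite{BrG}. Sampling while the weights grow is the method of online set cover \cite{AAABN}. Blum, Har-Peled and Raichel \cite[Lemma~3.2]{BHR} use hitting sets to compute a small approximate convex hull in polynomial time. Our first stage adapts these ideas so that it needs no value of $\epsilon$ and only about $2n$ projections. Its halving loop follows successive sampling \cite{MP}, and is analyzed with Occam's razor \cite{BEHW}.
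\item[(ii)] The first test in step~5 of \ref{extract} is modeled on the robust loners of \cite{AGKM}; see also the soft convex hulls of \cite{BKK}. These works remove a ball around $s$. We remove the set $G_s$ defined through \eqref{fit}, and replace $s$ by a fitted center.
\item[(iii)] Step~8 of \ref{rsnpa} resembles the post-processing of \cite{Ar13}, in that each point is chosen again using the other $r-1$.
\end{enumerate}

\section{Robustness of RSNPA}\label{sec:rob}

Section~\ref{sec:def} introduces the functions used to measure closeness to a vertex. Sections~\ref{sec:cover} and~\ref{sec:key} analyze the first and second stages. Section~\ref{sec:main} analyzes the third stage and proves the main theorem, and Section~\ref{sec:cost} bounds the cost.

\subsection{Assumptions and Definitions}\label{sec:def}

Throughout this section, Assumption~\ref{ass} holds with $\alpha>0$. We write $\bar\epsilon=\max(\epsilon,2\eta)$ and $Q=\C(S)$.

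\begin{lemma}\label{lem:phi}
There are affine $1$-Lipschitz functions $\phi_1,\dots,\phi_r$ with $\phi_i(w_i)=0$ and $\phi_i(0)\ge\alpha$ such that, for all $y\in P$,
\begin{enumerate}
\item[(a)] $\phi_i(y)\ge0$, and $\phi_i(y)+\phi_j(y)\ge\alpha$ for $i\ne j$;
\item[(b)] if $0<\lambda<1$ and $\phi_i(y)\le(1-\lambda)\alpha$, then $y\in\lambda w_i+(1-\lambda)P$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the separation theorem, there is $u_i$ with $\|u_i\|_*=1$ and $u_i^T(w_i-w_j)\ge\alpha$ for all $j\in\{0,\dots,r\}\setminus\{i\}$. Let $\phi_i(x)=u_i^T(w_i-x)$. For $y=Wh$ with $h\in\Delta$, we get $\phi_i(y)\ge\alpha(1-h(i))$. This gives (a), since $h(i)+h(j)\le1$. In (b) it gives $h(i)\ge\lambda$, so that $(h-\lambda e_i)/(1-\lambda)\in\Delta$.
\end{proof}

\subsection{Approximation of the Convex Hull}\label{sec:cover}

\begin{lemma}\label{lem:cover}
For any $\mathcal J$, with probability at least $1-2^{-3\ell}$, the output of \ref{cover} satisfies $\tilde M_{\mathcal J}\subseteq_{4\epsilon+\eta}\C(\tilde M_{\mathcal I})$.
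\end{lemma}
\begin{proof}
Call a set $\{j:u^Tm_j\ge c\}$, with $u\in\mathbb{R}^m$ and $c\in\mathbb{R}$, a \emph{trace}. Traces are defined by the noiseless columns, which lie in a space of dimension at most $r$. Halfspaces of that space have VC dimension at most $r+1$. By the Sauer--Shelah lemma, there are at most $(n+1)^{r+1}\le2^{(r+1)\ell}$ traces.

Fix a trace $\mathcal H$, and consider during the run the quantity
\[
Z=\mathbf 1[\mathcal H\cap\mathcal I=\emptyset]\ \exp\Big(\frac L2\big(\mu(\mathcal H)-1\big)\Big).
\]
Initially $Z\le1$. Consider an iteration that does not stop, and let $a=\mu(\mathcal H\cap\mathcal T)$ before the doubling. The weight of $\mathcal H$ increases by $a$. Conditionally on the past, all draws miss $\mathcal H$ with probability $(1-a/\mu(\mathcal T))^L\le e^{-La/2}$. Hence $Z$ is a nonnegative supermartingale. By the maximal inequality, it ever reaches $e^{L/2}$ with probability at most $e^{-L/2}\le2^{-(r+4)\ell}$. By a union bound, with probability at least $1-2^{-3\ell}$,
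\begin{equation}\label{net}
\text{at all times, every trace disjoint from $\mathcal I$ has weight less than $2$.}
\end{equation}

Assume \eqref{net}, and consider an iteration with $D>4\epsilon$. The trace
\[
\mathcal H=\{j:u^Tm_j\ge u^T\tilde m_p-D/2-\epsilon\}
\]
contains $\mathcal T$. It is disjoint from $\mathcal I$, because $u^Tm_j\le u^T\tilde m_p-D+\epsilon$ for $j\in\mathcal I$. Hence $\mu(\mathcal T)<2$, and the algorithm does not stop.

Next, let $w_i$, $0\le i\le r$, maximize $u^Tx$ over $P$. Since $0\in\C(\tilde M_{\mathcal I})$, we have $u^T\tilde m_p\ge D$, and so $u^Tw_i\ge u^T\tilde m_p-\epsilon>0$. Therefore $i\ne0$ and $u^T\tilde m_i\ge u^T\tilde m_p-2\epsilon$, which shows that $i\in\mathcal T$.

Thus each iteration with $D>4\epsilon$ doubles one of $\mu_1,\dots,\mu_r$ while that weight is below $2$. Since $2^\ell/n\ge2$, there are at most $r\ell<T$ such iterations. Some iteration therefore has $D\le4\epsilon$. The claimed inclusion holds at that iteration, and $\mathcal I$ only grows afterwards.
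\end{proof}

\begin{lemma}\label{lem:hull}
With probability at least $1-\frac1{4n^2}$, the set $S$ computed by \ref{rsnpa} satisfies
\begin{equation}\label{hull}
Q\subseteq_\epsilon P\quad\text{and}\quad P\subseteq_{6\bar\epsilon}Q .
\end{equation}
\end{lemma}
\begin{proof}
The first inclusion holds because $S$ consists of columns of $\tilde M$. For the second, condition on the state at the start of a pass through the while loop. Call $j\in\mathcal U$ \emph{far} from an index set $\mathcal I$ if $\dist(\tilde m_j,\C(\tilde M_{\mathcal I}))>4\epsilon+\eta$. Call $\mathcal I$ \emph{bad} if more than half of $\mathcal U$ is far from it.

For a fixed bad set, $\mathcal J$ contains no far index with probability at most $2^{-q}$. There are at most $(n+1)^{TL}\le2^{TL\ell}$ sets of at most $TL$ indices. Hence, with probability at least $1-2^{-3\ell}$, every bad set among them has a far index in $\mathcal J$. Together with Lemma~\ref{lem:cover}, this shows that the output of \ref{cover} is bad with probability at most $2\cdot2^{-3\ell}$.

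If the output is not bad, at least $\lceil|\mathcal U|/2\rceil$ of the values in step~5 are at most $4\epsilon+\eta$. Every removed column is then within $4\epsilon+2\eta$ of $\C(\tilde M_{\mathcal I})\subseteq Q$. There are at most $\ell$ passes, and $2\ell\,2^{-3\ell}\le2^{-2\ell}\le\frac1{4n^2}$. With the stated probability, all columns of $\tilde M$ are therefore within $4\epsilon+2\eta$ of $Q$. Each $w_i$ is then within $5\epsilon+2\eta\le6\bar\epsilon$ of $Q$.
\end{proof}

\subsection{Key Lemmas}\label{sec:key}

We analyze \ref{extract} under the conditions
\begin{equation}\label{cond}
Q\subseteq_\tau P,\qquad P\subseteq_\tau Q,\qquad 4\eta\le\tau\le\alpha/100 ,
\end{equation}
which are assumed throughout this subsection. We will use the following consequence: if $\|b-b'\|\le\tau$, then each of the sets $\lambda b+(1-\lambda)Q$ and $\lambda b'+(1-\lambda)P$ lies within distance $\tau$ of the other.

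\paragraph{Definition (Proxy).} A point $b\in Q$ is a \emph{proxy} of $w_i$, $1\le i\le r$, if
\[
\dist\big(w_i,\ \tfrac14b+\tfrac34P\big)\le4\tau .
\]

A proxy can be much farther than $\tau$ from its vertex. The next lemma shows that it can nevertheless replace that vertex.

\begin{lemma}\label{lem:proxy}
(a) If $b$ is a proxy of $w_i$, then $\phi_i(b)\le16\tau$, and $\phi_j(b)\ge\alpha-18\tau$ for $j\ne i$. In particular, $b$ is a proxy of no other column of $W$.

(b) If a finite set $B$ contains a proxy of each column of $W$, then $P\subseteq_{16\tau}\C(B)$.
\end{lemma}
\begin{proof}
(a) For some $y\in P$, we have $\frac14\phi_i(b)+\frac34\phi_i(y)\le\phi_i(w_i)+4\tau=4\tau$. Since $\phi_i(y)\ge0$, the first bound follows. By Lemma~\ref{lem:phi}(a), $\phi_i+\phi_j\ge\alpha-2\tau$ on $Q$, which gives the second. Finally, $\alpha-18\tau>16\tau$.

(b) Let $\delta$ be the maximum over $P$ of the convex function $\dist(\cdot,\C(B))$. This function vanishes at $0$, so the maximum is attained at some $w_i$ with $i\ge1$. Let $b\in B$ be a proxy of $w_i$. By convexity, $\frac14b+\frac34P\subseteq_{3\delta/4}\C(B)$. Hence $\delta\le4\tau+\frac34\delta$, that is, $\delta\le16\tau$.
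\end{proof}

Part (b) is a form of R{\aa}dstr\"om's cancellation law for convex sets \cite{R52}.

\begin{lemma}\label{lem:sound}
Every point added to $B$ in step~5 of \ref{extract} is a proxy of a column of $W$.
\end{lemma}
\begin{proof}
Suppose that $b_s$ is added. Let $u$ be the direction of the projection of $s$ onto $\C(S\setminus G_s)$, and let $\psi(x)=\max_{y\in Q}u^Ty-u^Tx$. The function $\psi$ is affine and $1$-Lipschitz, and its minimum over $Q$ is $0$. By the first test in step~5,
\[
\psi\ge4\tau\quad\text{on }(S\setminus G_s)\cup\{0\}.
\]
Since $Q\subseteq_\tau P$, some vertex $w_i$ of $P$ has $\psi(w_i)\le\tau$, and necessarily $i\ne0$. Take $y\in Q$ with $\|y-w_i\|\le\tau$, so that $\psi(y)\le2\tau$. When $y$ is written as a convex combination of $S\cup\{0\}$, the points of $(S\setminus G_s)\cup\{0\}$ therefore have total weight at most $\frac12$. Hence
\[
y=\tfrac12y'+\tfrac12y''\quad\text{with } y'\in\conv(G_s),\ y''\in Q .
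\]
By the second test, $y'$ is within $4\tau+2\eta\le\frac92\tau$ of $\frac12b_s+\frac12Q$. So $y$ is within $\frac94\tau$ of $\frac14b_s+\frac34Q$, and
\[
\dist\big(w_i,\tfrac14b_s+\tfrac34P\big)\le\tau+\tfrac94\tau+\tfrac34\tau=4\tau. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
For each $1\le i\le r$, a proxy of $w_i$ is added to $B$ in step~5 of \ref{extract}.
\end{lemma}
\begin{proof}
Take $\hat w\in Q$ with $\|\hat w-w_i\|\le\tau$. Since $\phi_i(\hat w)\le\tau<\phi_i(0)$, some $s\in S$ has $\phi_i(s)\le\tau$. We show that $s$ passes both tests.

\emph{First test.} Let $s'\in S$ satisfy $\phi_i(s')\le\alpha/3-\tau$. It is within $\tau$ of a point $y\in P$, and $\phi_i(y)\le\alpha/3$. By Lemma~\ref{lem:phi}(b), $y\in\frac23w_i+\frac13P$. Hence $s'$ is within $2\tau$ of $\frac23\hat w+\frac13Q$. This applies to $s$ as well, so $g_{2/3}(\{s,s'\})\le2\tau+\eta$ and $s'\in G_s$. It follows that $\phi_i\ge\alpha/3-\tau$ on $\C(S\setminus G_s)$, and
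\[
D(s,S\setminus G_s)\ge\alpha/3-2\tau-\eta\ge4\tau .
\]

\emph{Second test.} Let $s'\in G_s$. There is $b\in Q$ such that $s$ and $s'$ are within $2\tau+\eta$ of $\frac23b+\frac13Q$. Take $b'\in P$ with $\|b-b'\|\le\tau$. Then $s$ and $s'$ are within $3\tau+\eta$ of $\frac23b'+\frac13P$. Since $\phi_i\ge0$ on $P$,
\[
\tfrac23\phi_i(b')\le\phi_i(s)+3\tau+\eta\le4\tau+\eta ,
\]
and so $\phi_i(b')\le7\tau\le\alpha/4$. By Lemma~\ref{lem:phi}(b), $b'\in\frac34w_i+\frac14P$, and therefore
\[
\tfrac23b'+\tfrac13P\subseteq\tfrac12w_i+\tfrac12P .
\]
Hence $s'$ is within $4\tau+\eta$ of $\frac12\hat w+\frac12Q$. The point $\hat w$ does not depend on $s'$, so $g_{1/2}(G_s)\le4\tau+2\eta$.

Thus $b_s$ is added, and by Lemma~\ref{lem:sound} it is a proxy of some $w_k$. The point $s$ is within $\frac92\tau$ of $\frac12b_s+\frac12Q$, and $\phi_i\ge-\tau$ on $Q$. Hence $\frac12\phi_i(b_s)-\frac12\tau\le\frac{11}2\tau$, that is, $\phi_i(b_s)\le12\tau<\alpha-18\tau$. By Lemma~\ref{lem:proxy}(a), $k=i$.
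\end{proof}

\begin{corollary}\label{cor:extract}
Under \eqref{cond}, the output of \ref{extract} satisfies $|B|=r$ and $Q\subseteq_{17\tau}\C(B)$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, before step~7 the set $B$ consists of proxies and contains a proxy of each column of $W$. Suppose this still holds when a proxy $b$ of $w_i$ is visited.

If $B$ contains another proxy of $w_i$, then $Q\subseteq_{17\tau}\C(B\setminus\{b\})$ by Lemma~\ref{lem:proxy}(b), and $b$ is deleted. Otherwise, Lemma~\ref{lem:proxy}(a) gives $\phi_i(b)\le16\tau$, and $\phi_i\ge\alpha-18\tau$ on $\C(B\setminus\{b\})$. Then $D(b,B\setminus\{b\})\ge\alpha-34\tau-\eta>17\tau$, and $b$ is kept.

So exactly one proxy of each column survives, and Lemma~\ref{lem:proxy}(b) gives the inclusion.
\end{proof}

\subsection{Robustness of RSNPA for any $W$ with $\alpha>0$}\label{sec:main}

Step~7 of \ref{rsnpa} may stop at a tolerance for which \eqref{cond} fails. The next lemma shows that this does no harm: any $r$ points whose hull is close to $P$ yield directions that expose the columns of $W$.

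\begin{lemma}\label{lem:dir}
Let $|B|=r$, $\C(B)\subseteq_\epsilon P$ and $P\subseteq_\rho\C(B)$, and assume that $\gamma=\alpha-4\rho-4\epsilon-\eta>0$. The points of $B$ can be numbered so that the direction $v_i$ of the projection of $b_i$ onto $\C(B\setminus\{b_i\})$ satisfies
\[
v_i^T(w_i-w_j)\ge\gamma\qquad\text{for all } j\in\{0,\dots,r\}\setminus\{i\}.
\]
\end{lemma}
\begin{proof}
The minimum of $\phi_i$ over $\C(B)$ is at most $\rho<\phi_i(0)$, so some $b_i\in B$ has $\phi_i(b_i)\le\rho$. On $\C(B)$ we have $\phi_j\ge-\epsilon$ and, for $j\ne i$, $\phi_i+\phi_j\ge\alpha-2\epsilon$. Hence
\begin{equation}\label{cross}
\phi_j(b_i)\ge\alpha-2\epsilon-\rho>\rho\qquad(j\ne i).
\end{equation}
So $b_1,\dots,b_r$ are distinct, and $\dist(b_i,\C(B\setminus\{b_i\}))\ge\alpha-2\epsilon-2\rho$.

Fix $i$, and let $a=\alpha-2\epsilon-2\rho-\eta$ and $\psi(x)=v_i^T(b_i-x)$. Then $\psi(b_i)=0$, and $\psi\ge a$ on $\C(B\setminus\{b_i\})$. For $j\notin\{0,i\}$, take $y\in\C(B)$ within $\rho$ of $w_j$. Write $y$ as a convex combination of $B\cup\{0\}$, and let $z$ be the weight of $b_i$. The affine function $\phi_j+\epsilon$ is nonnegative on $\C(B)$, and at least $a$ at $b_i$ by \eqref{cross}. Therefore $za\le\phi_j(y)+\epsilon\le\rho+\epsilon$, and
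\[
\psi(w_j)\ge\psi(y)-\rho\ge(1-z)a-\rho\ge a-2\rho-\epsilon=\gamma+\epsilon .
\]
Also $\psi(w_0)\ge a\ge\gamma+\epsilon$. Since $b_i$ is within $\epsilon$ of $P$, some vertex of $P$ has $\psi\le\epsilon$. This vertex can only be $w_i$. Hence $v_i^T(w_i-w_j)=\psi(w_j)-\psi(w_i)\ge\gamma$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\tilde M$ satisfy Assumption~\ref{ass} in any norm, and let
\[
\bar\epsilon=\max(\epsilon,2\eta)\le\frac{\alpha}{2000}.
\]
With probability at least $1-\frac1{4n^2}$, \ref{rsnpa} returns $r$ indices that can be numbered $k_1,\dots,k_r$ so that, for all $i$,
\[
H(i,k_i)\ge1-\frac{4\epsilon}\alpha\qquad\text{and}\qquad\|\tilde m_{k_i}-w_i\|\le(1+8\kappa_\alpha)\,\epsilon .
\]
\end{theorem}
\begin{proof}
Assume \eqref{hull}, which holds with the stated probability. Since $12\eta\le6\bar\epsilon$, the sequence of tolerances in step~7 contains a value $\tau^*\in[6\bar\epsilon,12\bar\epsilon)$. This value satisfies \eqref{cond}, and $\tau^*<\alpha-\epsilon\le\tilde K$. By Corollary~\ref{cor:extract}, step~7 therefore stops successfully at some $\tau\le\tau^*$. At that moment $|B|=r$, $\C(B)\subseteq Q\subseteq_\epsilon P$ and $Q\subseteq_{17\tau+\eta}\C(B)$. Hence Lemma~\ref{lem:dir} applies with
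\[
\rho=6\bar\epsilon+17\tau+\eta\le211\bar\epsilon,\qquad\gamma\ge\alpha-849\bar\epsilon\ge\alpha/2 .
\]
Let $k_i$ be the index chosen for $b_i$ in step~8. Since $v_i^T\tilde m_{k_i}\ge v_i^T\tilde m_i$ and $m_i=w_i$,
\[
2\epsilon\ \ge\ v_i^T(w_i-m_{k_i})\ \ge\ \gamma\,\big(1-H(i,k_i)\big).
\]
This proves the first inequality. It also shows that the $k_i$ are distinct, since $H(i,k_i)>\frac12$. The second inequality follows from $\|m_{k_i}-w_i\|\le2K(1-H(i,k_i))$.
\end{proof}

The error bound does not involve $\eta$. In particular, recovery is exact in the noiseless case. The proof also shows that every column of $\tilde M$ is within $212\bar\epsilon$ of $\C(B)$.

\subsection{Computational Cost}\label{sec:cost}

The while loop has at most $\ell$ passes, and the sizes of the sets $\mathcal U$ sum to at most $2n$. Moreover, $|S|\le\ell TL=\Oh(r^2\log^3n)$. Apart from sampling and sorting, every run of \ref{rsnpa} therefore consists of
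\begin{itemize}
\item at most $2n+\ell Tq=2n+\Oh(r^3\log^5n)$ projections, each onto the hull of at most $TL=\Oh(r^2\log^2n)$ columns;
\item at most $\ell T+r=\Oh(r\log^2n)$ products of $\tilde M^T$ with a vector;
\item $\Oh(|S|^2\Lambda)$ further projections and fits, each involving $\Oh(|S|)$ vectors.
\end{itemize}
For comparison, SNPA performs about $nr$ projections onto hulls of at most $r$ columns. In the $\ell_2$ norm, Appendix~\ref{app} gives a total of $mn\cdot\poly(r,\log n,\Lambda)$ arithmetic operations for \ref{rsnpa}. A sparse embedding removes the factor $m$.

\begin{lemma}[Cohen \cite{Co16}]\label{lem:ose}
For $d\ge1$ and $0<\delta<\frac12$, a random sparse sign matrix $\Phi$, suitably scaled, with $m$ columns, $\Oh(d\log(d/\delta))$ rows and $\Oh(\log(d/\delta))$ nonzero entries per column has the following property. For any fixed subspace of dimension at most $d$, with probability at least $1-\delta$, all $x$ in the subspace satisfy $\frac45\|x\|_2\le\|\Phi x\|_2\le\frac65\|x\|_2$.
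\end{lemma}

\begin{theorem}\label{th:fast}
Let $\tilde M$ satisfy Assumption~\ref{ass} in the $\ell_2$ norm, and let $\max(\epsilon,2\eta)\le\alpha/3000$. Draw $\Phi$ as in Lemma~\ref{lem:ose} with $d=r+1$ and $\delta=\frac1{2n^3}$. With probability at least $1-n^{-2}$, the indices returned by \ref{rsnpa} on $\Phi\tilde M$ identify $W$ in $\tilde M$ up to error $(1+12\kappa_\alpha)\epsilon$. The total number of operations is
\[
\Oh(\nnz(\tilde M)\log n)+n\cdot\poly(r,\log n,\Lambda).
\]
\end{theorem}
\begin{proof}
With probability at least $1-\frac1{2n^2}$, the bounds of Lemma~\ref{lem:ose} hold on the column spaces of all $n$ matrices $[W,N(:,j)]$. Then $\Phi\tilde M=(\Phi W)H+\Phi N$ satisfies Assumption~\ref{ass} with noise level $\epsilon'=\frac65\epsilon$ and parameter $\alpha'\ge\frac45\alpha$. Since $\max(\epsilon',2\eta)\le\alpha'/2000$, Theorem~\ref{th:main} applies. It gives $H(i,k_i)\ge1-4\epsilon'/\alpha'\ge1-6\epsilon/\alpha$, and hence $\|\tilde m_{k_i}-w_i\|_2\le\epsilon+12K\epsilon/\alpha$.

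Since $r\le n$, forming $\Phi\tilde M$ takes $\Oh(\log n)$ operations per nonzero entry of $\tilde M$; columns of $\Phi$ facing zero rows of $\tilde M$ need not be generated. The product has $\Oh(r\log n)$ rows, so running \ref{rsnpa} on it costs $n\cdot\poly(r,\log n,\Lambda)$.
\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}

In this section we use the $\ell_2$ norm.

\subsection{The Noise Bound of SNPA}

The example below amplifies the noise twice. Noise of size $t^4$ makes SNPA extract a column at distance about $t^2$ from a vertex. This tilts a face of width about $t$ by an angle of about $t$, and the tilt makes two residuals coincide.

\begin{theorem}\label{th:lower}
There is $c>0$ such that, for all sufficiently small $t>0$, some $\tilde M\in\mathbb{R}^{5\times8}$ satisfies Assumption~\ref{ass} with
\[
r=6,\qquad K=5,\qquad\alpha\ge c,\qquad ct\le\beta\le t,\qquad\epsilon=t^4,
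\]
and some column of $W$ is at distance at least $0.4$ from all columns extracted by SNPA.
\end{theorem}
\begin{proof}
Define
\begin{align*}
w_1&=(0,-5,0,0,0), & w_2&=(4,0,0,0,0),\\
w_3&=(4-t^2,-1,t,0,0), & w_4&=(-2,0,0,t,0),\\
x&=(4,-t^2,t^3,0,0), & v&=(t^2/4,\,1,\,0,\,t/2,\,t),\\
w_5&=\tfrac12x+v, & w_6&=\tfrac12x+\tfrac12w_4+v,
\end{align*}
and $x'=\frac12(w_5+w_6)+\frac12t^4v$. Since $x=(1-t^2)w_2+t^2w_3+t^4e_1$ and $\|v\|_2\le2$, the matrix $\tilde M=[W,x,x']$ satisfies Assumption~\ref{ass} with $\epsilon=t^4$.

As $t\to0$, the last three coordinates of all columns vanish, and $w_1,\dots,w_6$ tend to
\[
(0,-5),\quad(4,0),\quad(4,-1),\quad(-2,0),\quad(2,1),\quad(1,1).
\]
These are the six vertices of a convex hexagon with the origin in its interior. By continuity, $\alpha$ is bounded away from zero, and $K=5$.

\emph{The run of SNPA.} The first extracted column is $w_1$. At the second step, the squared residual norms of $x$, $w_2$ and $w_3$ are $16+t^6$, $16$ and $16-7t^2+t^4$, and all others are at most $5+o(1)$. So $x$ is extracted. At the third step, the residual norm of $w_4$ tends to $2$, and all others are at most $1+o(1)$. So $w_4$ is extracted.

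Now $v^Tx=v^Tw_4=0$ and $v^Tw_1<0$, so $v$ is an outer normal of $\C(\{w_1,x,w_4\})$ along the triangle $\C(\{x,w_4\})$. The residuals of $w_5$, $w_6$ and $x'$ are therefore $v$, $v$ and $(1+t^4/2)v$. We have $\|v\|_2\ge1$, while the residual norms of $w_2$ and $w_3$ tend to $0$ and $4/\sqrt{41}<1$. So the fourth extracted column is $x'$, which tends to $(\frac32,1)$. Each of the other five extracted columns is within $o(1)$ of a vertex of the hexagon, and these vertices are at distance at least $1$ from each other. Hence some $w_i$ is at distance at least $\frac12-o(1)$ from all extracted columns.

\emph{Upper bound on $\beta$.} We have $\mathcal R_{\{1\}}(w_2)-\mathcal R_{\{1\}}(w_3)=(t^2,0,-t,0,0)$, so $\beta\le t$.

\emph{Lower bound on $\beta$.} Suppose that $\beta=o(t)$ along a sequence $t\to0$. After passing to a subsequence, there are fixed $i\ne j$ and a fixed set $\mathcal J$ containing neither of them such that
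\[
\mathcal R_{\mathcal J}(w_i)-\mathcal R_{\mathcal J}(w_j)=W(e_i-y_i-e_j+y_j)=o(t).
\]
Here $y_i,y_j\in\Delta$ are supported on $\mathcal J$, the projections of $w_i$ and $w_j$ are $Wy_i$ and $Wy_j$, and we may assume that $y_i$ and $y_j$ converge. Bars will denote limits. After its last three rows are divided by $t$, the matrix $W$ tends to
\[
\begin{pmatrix}
0&4&4&-2&2&1\\ -5&0&-1&0&1&1\\ 0&0&1&0&0&0\\ 0&0&0&1&1/2&1\\ 0&0&0&0&1&1
\end{pmatrix},
\]
whose kernel is spanned by $(0,0,0,\frac12,1,-1)$. The vector $e_i-\bar y_i-e_j+\bar y_j$ belongs to this kernel, and its entries $i$ and $j$ are $1$ and $-1$. Hence $\{i,j\}=\{5,6\}$ and
\begin{equation}\label{ylim}
\bar y_6=\bar y_5+\tfrac12e_4 .
\end{equation}
In particular $4\in\mathcal J$. Recall the optimality conditions for a projection $p=Wy$ with residual $z$. For $k\in\mathcal J\cup\{0\}$ we have $z^Tw_k\le z^Tp$, with equality if $w_k$ has positive weight. The weight of $w_0$ is $1-\sum_ky(k)$.

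Suppose that $2\notin\mathcal J$, and let $p$ and $z$ be the projection and residual of $w_6$. By \eqref{ylim}, $w_4$ has positive weight for small $t$, so $z^Tw_4=z^Tp\ge0$. In the limit, $\bar z(1)\le0$ and $\bar z^T\bar p\ge0$. Then $\bar p(1)=1-\bar z(1)>0$, which forces $\bar y_6(3)>0$. Hence $\bar p(2)<0$ and $\bar z(2)=1-\bar p(2)>0$. This gives $\bar z^T\bar p<0$, a contradiction.

Suppose that $2\in\mathcal J$, and let $p$ and $z$ be the projection and residual of $w_5$. By \eqref{ylim}, the entries of $\bar y_5$ sum to at most $\frac12$. So $w_0$ has positive weight for small $t$, which gives $z^Tw_2\le0$ and $z^Tw_4\le0$. Since $w_2+2w_4=2te_4$, we get $0\ge z(4)=t(\frac12-y_5(4))$. Hence $\bar y_5=\frac12e_4$ and $\bar z(1)=3$. This contradicts $4z(1)=z^Tw_2\le0$.

Thus $\beta/t$ is bounded away from zero for small $t$.
\end{proof}

In this example $\epsilon=\Theta(\beta/\kappa_\beta^3)$ and $\epsilon\kappa_\beta^3=\Oh(t)$, while the error of SNPA is at least $0.4$. So the noise bound in the main theorem of \cite{G14} can only be improved by a constant factor. On the same matrices, \ref{rsnpa} has error $\Oh(t^4)$.

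\subsection{The Bounds of RSNPA}

It is known that no method tolerates noise of larger order than $\alpha$; see, e.g., \cite{G13}. For completeness, we give an elementary example that covers both the noise level and the error.

\begin{lemma}\label{lem:opt}
Let $0<a\le\frac12$ and $0<\epsilon\le a/2$. There is a matrix $\tilde M\in\mathbb{R}^{2\times4}$ that satisfies Assumption~\ref{ass}, up to the order of its columns, for two matrices $W,W'\in\mathbb{R}^{2\times3}$ with $\alpha=a$ and $K\le2$, such that no three points are within error less than $\epsilon/(2a)$ of both $W$ and $W'$.
\end{lemma}
\begin{proof}
Let $t=\epsilon/a\le\frac12$, $w_1=(-1,1)$, $w_2=(1,1)$, $w_3=(0,1+a)$ and $w_3'=(t,1+a)$. Let $W=[w_1,w_2,w_3]$, $W'=[w_1,w_2,w_3']$ and $\tilde M=[W,w_3']$. In both $W$ and $W'$, the third column is at distance $a$ from the hull of the others and the origin. For the first two columns this distance is at least $\frac12$, as the first coordinate shows.

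The point $w_3'$ is within $ta=\epsilon$ of $(1-t)w_3+tw_2$, and $w_3$ is within $\epsilon$ of $(w_3'+tw_1)/(1+t)$. So both factorizations are valid. Finally, $w_3'$ is at distance at least $t$ from every column of $W$, and the claim follows from the triangle inequality.
\end{proof}

Hence every algorithm, randomized or not, has error at least $\epsilon\kappa_\alpha/4$ with probability at least $\frac12$ on one of the two instances. At $\epsilon=\alpha/2$ this error is $K/8$, which is the order achieved by an arbitrary choice of columns.

\section{Conclusion and Further Research}

We have shown that near-separable NMF can be solved with optimal noise tolerance and optimal error, up to absolute constants, for every $W$ with $\alpha>0$. The running time is linear in the size of the data up to logarithmic factors and a term $n\cdot\poly(r)$. SNPA itself does not have this robustness, since its cubic noise bound is tight.

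Our results are theoretical, and we have not tested \ref{rsnpa} numerically. The constants were not optimized, and the polynomial in $r$ has a higher degree than for SNPA, mostly because of the fits in the second stage. It would be useful to reduce this degree, and to know whether a deterministic algorithm can achieve the same guarantees with $\Oh(n)$ projections.

\appendix

\section{Solving the Subproblems}\label{app}

We use the $\ell_2$ norm. All points passed to the subroutines lie in $\C(\{\tilde m_1,\dots,\tilde m_n\})$, so they have norm at most $\tilde K$. Consider a convex function with values in $[0,V]$ on a product of unit simplices of total dimension $k$. The ellipsoid method finds a feasible point whose value is within $\xi$ of the minimum using $\poly(k)\log(2+V/\xi)$ arithmetic operations and evaluations of the function and a subgradient \cite[Th.~2.4]{Bu15}. Below, finite sets are identified with matrices.

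For a fit, we minimize $\max_{s\in G}\|s-\lambda Sz-(1-\lambda)Sz_s\|_2$ over $z\in\Delta$ and $z_s\in\Delta$ ($s\in G$), with accuracy $\eta$. We return $b=Sz$ and the value reached.

For a projection, we minimize $\|x-Az\|_2^2$ over $z\in\Delta$ with accuracy $\xi^2$, where $\xi=\eta^2/(4\tilde K)$. The resulting point $y=Az$ is within $\xi$ of the exact projection $y^*$. Let $u=(x-y)/\|x-y\|_2$, or $u=0$ if $x=y$. We return whichever of $u$ and $0$ has the larger value. If $\|x-y^*\|_2\le\eta$, the direction $0$ is accurate enough. Otherwise $u$ is within $2\xi/\eta$ of the exact normalized residual, so its value is at least $\|x-y^*\|_2-4\tilde K\xi/\eta=\|x-y^*\|_2-\eta$.

A subproblem involving $k$ vectors thus costs $m\cdot\poly(k)\cdot\Lambda$ operations.

\end{document}
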